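# CASCADE: An Optimal Multi-Scale Gradient Method for Continual Finite-Sum Minimization on Random Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that receives samples one at a time often has to keep an accurate minimizer of the empirical risk on all samples seen so far. For smooth strongly convex losses, the best published method keeps accuracy $\epsilon$ on all $n$ prefixes with $\tilde O(n\epsilon^{-1/3}+\epsilon^{-1/2})$ gradient evaluations. That guarantee is for a worst-case order, and the complexity for i.i.d. or shuffled data has remained unknown. We determine it with an algorithm called CASCADE (**c**ontinual **a**ggregation of **s**tale **c**orrections **a**cross **d**yadic **e**pochs) and matching lower bounds for all randomized algorithms. For $n^{-3}\lesssim\epsilon\lesssim n^{-1}$, the whole stream costs $\Theta(n+\epsilon^{-2/3})$ evaluations. We also determine the cost per arrival, including its logarithmic factors and its dependence on the condition number $\kappa$. In particular, at sample size $m\gtrsim\kappa$, following the minimizer to within the influence of a single sample costs $\Theta(\kappa\log^2(m/\kappa))$ evaluations per arrival.

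## 1 Introduction

Empirical risk minimization is usually analyzed on a fixed dataset, where variance-reduced methods reach high accuracy in a few passes. When the dataset grows, however, even one pass per new sample gives a quadratic total cost. Mavrothalassitis, Skoulakis, Dadi and Cevher [17] formalized this task as *continual finite-sum minimization*: after each loss $f_t$ arrives, output an $\epsilon$-minimizer of the average of $f_1,\dots,f_t$. Their method, CSVRG, uses $\tilde O(n\epsilon^{-1/3}+\epsilon^{-1/2})$ gradients for any order of the losses.

In statistical learning, the losses are usually independent draws or a shuffled dataset. Streaming methods for such data aim at the statistical accuracy, of order $1/t$ at time $t$ [6, 9, 13]. One sample, however, moves the minimizer by $O(1/t)$, which corresponds to an objective gap of order $1/t^2$. A learner whose model should reflect each new sample therefore needs much higher accuracy. We ask how many gradients this takes on a random stream.

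The obstacle is the cost of keeping a gradient estimate current. An estimate tied to a fixed anchor deteriorates as the minimizer moves away. An estimate updated recursively along the path uses only short displacements, but it accumulates one sampling error per update.

Our **key idea** is to integrate the path at all dyadic time scales at once. By algorithmic stability, the *squared* displacement of the minimizer over $k$ random arrivals grows only linearly in $k$. A correction spanning $k$ arrivals can also be computed over $k$ arrivals, so its batch size grows linearly too. Every scale therefore has the same variance bound and the same workload, and logarithmically many corrections connect a stale exact gradient to the current model.

Our results concern $\mu$-strongly convex, $L$-smooth, $G$-Lipschitz losses, with $\kappa=L/\mu$.

- **Cost per arrival.** At sample size about $m$, CASCADE spends
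$$O\Big(1+\rho\log^2\Big(2+\frac{m}{\rho+\kappa}\Big)\Big),\qquad \rho=\frac{LG^2}{\mu^2m^2\epsilon},$$
gradients per arrival, whenever $LG^2/(\mu^2m^3)\le\epsilon\le G^2/(Lm)$.

- **Cost of the whole stream.** In the same range with $n$ in place of $m$, all $n$ prefixes cost $O\big(n+(LG^2/(\mu^2\epsilon))^{2/3}\big)$ gradients. The dependence on $\epsilon$ is additive and has no logarithmic factor.

- **Matching lower bounds.** Both bounds are optimal up to universal constants when $\kappa\ge2$ and the sample size exceeds a constant multiple of $\kappa$. This holds for all randomized algorithms, already on i.i.d. data. In particular, the squared logarithm is necessary.

The table compares the guarantees for fixed $L,\mu,G$.

| Task | CSVRG [17], any order | This paper, random streams |
|---|---|---|
| All prefixes, $\epsilon\asymp n^{-1}$ | $\tilde O(n^{4/3})$ | $\Theta(n)$ |
| All prefixes, $\epsilon\asymp n^{-3/2}$ | $\tilde O(n^{3/2})$ | $\Theta(n)$ |
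| All prefixes, $\epsilon\asymp n^{-2}$ | $\tilde O(n^{5/3})$ | $\Theta(n^{4/3})$ |
| Per arrival at size $m$, $\epsilon\asymp m^{-2}$ | $\tilde O(m^{2/3})$ | $\Theta(\log^2m)$ |

Section 2 reviews earlier work and Section 3 states the model. Section 4 presents CASCADE and its analysis, Section 5 proves the lower bounds, and Section 6 concludes. Three auxiliary lemmas are proved in the appendix.

## 2 Related Work and Preliminaries

**• Continual Finite-Sum Minimization:** The closest work is [17]. Besides CSVRG, it shows that no "natural" (linear-span) method has cost $O(n/\epsilon^\alpha)$ with $\alpha<1/4$. It also asks for the correct complexity at $\epsilon=\Theta(1/n)$, an accuracy motivated by the statistical error of i.i.d. samples. We answer that question for random streams. Our lower bound also raises $1/4$ to $1/3$ and removes the span restriction.

**• Variance Reduction on Growing Samples:** Streaming SVRG [9], DynaSAGA [6] and STRSAGA [13] use randomness in the data to compete with the empirical minimizer at the level of its statistical error. We study optimization errors far below that level. Our drift estimate uses the replace-one stability argument of [3, 19].

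**• Recursive and Multi-Scale Gradient Estimators:** Anchored gradient differences come from SVRG [12, 20], and their recursive accumulation from SARAH [18] and SPIDER [8]. Liu, Zhang and Liu [16] run the recursion on stale iterates between exact gradients, as our workers do; see also [11]. Nested reference points appear in [21], and tree-structured variance reduction in [1, 2]. The dyadic decomposition of time is that of private continual counting [5, 7]. Our inner solver combines an anchored estimator with weighted averaging [14], as in [17]. What is new in the upper bound is the matching of these scales to the drift of empirical minimizers.

**• Lower-Bound Techniques:** Gaussian conditioning under adaptive matrix–vector queries is a standard tool; see, for example, [4]. Singular-value bounds for matrix mechanisms [15] give the squared logarithm in continual counting [10]. We show that the same spectrum governs an oracle problem with no privacy constraint.

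**• Notation:** Norms are Euclidean for vectors and spectral for matrices. We write $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. From here on, constants hidden in $O,\Omega,\Theta$ are universal unless we say that $L,\mu,G$ are fixed.

## 3 Stream Model, Problem Formulation and Assumptions

Let $\mathcal X\subset\mathbb R^d$ be a known compact convex set. For losses $f_1,f_2,\dots$, define
$$F_t=\frac1t\sum_{i\le t}f_i,\qquad x_t^*=\arg\min_{\mathcal X}F_t,\qquad \delta_t(x)=F_t(x)-F_t(x_t^*).$$

**Assumption 1 (Curvature).** Each $f_i:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

**Assumption 2 (Bounded Gradients).** $\|\nabla f_i(x)\|\le G$ for all $x\in\mathcal X$.

**Assumption 3 (Random Stream).** The joint law of the losses is invariant under permutations.

Assumption 3 covers i.i.d. data and a uniformly shuffled arbitrary dataset. Our upper bounds use only this assumption on the order, while our lower bounds use i.i.d. data.

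At time $t$, an algorithm may call an oracle that returns $(f_i(x),\nabla f_i(x))$ for any $i\le t$. It then outputs $\hat x_t\in\mathcal X$. Only oracle calls are counted. The output is *$\epsilon$-accurate* if $\mathbb E\,\delta_t(\hat x_t)\le\epsilon$, where the expectation covers the stream and the algorithm's coins.

**Definition 1 (Complexities).** $Q_{\rm all}(n,\epsilon)$ is the least $Q$ such that, for every $d$ and $\mathcal X$, some randomized algorithm making at most $Q$ calls is $\epsilon$-accurate at all $t\le n$ on every stream satisfying Assumptions 1–3. $Q_{\rm win}(m,\epsilon)$ is defined in the same way for streams of length $2m$, with accuracy required only for $m\le t\le2m$. Calls made before time $m$ are still charged.

Thus $Q_{\rm win}(m,\epsilon)/m$ is the cost per arrival at sample size about $m$. For a given window, put
$$\gamma=\frac{G^2}{\mu m^2},\qquad \rho=\frac{\kappa\gamma}{\epsilon},\qquad \Lambda=\frac m{\rho+\kappa}.$$
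Our range of accuracies is
$$\frac{LG^2}{\mu^2m^3}\le\epsilon\le\frac{G^2}{Lm},\qquad\text{equivalently}\qquad \frac{\kappa^2}m\le\rho\le m.\tag{1}$$
It extends from the statistical accuracy, up to a factor $\kappa$, to the accuracy at which a constant fraction of a pass per arrival becomes necessary. It implies $\kappa\le m$.

For $x\in\mathcal X$, we use the standard inequalities
$$\frac\mu2\|x-x_t^*\|^2\le\delta_t(x)\le\frac{G^2}{2\mu},\tag{2}$$
$$\frac1t\sum_{i\le t}\|\nabla f_i(x)-\nabla f_i(x_t^*)\|^2\le2L\,\delta_t(x).\tag{3}$$
Inequality (2) follows from strong convexity. For (3), average $\|\nabla f_i(x)-\nabla f_i(x_t^*)\|^2\le2LD_{f_i}(x,x_t^*)$ and use $\langle\nabla F_t(x_t^*),x-x_t^*\rangle\ge0$, as in [20].

If Assumption 1 holds only on $\mathcal X$, as in [17], then (2) gives (3) with $L^2/\mu$ in place of $L$. Our upper bounds remain valid with that substitution.

## 4 CASCADE: Upper Bounds

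We describe the algorithm on one window in Section 4.1 and analyze it in Section 4.2. Section 4.3 joins the windows into an algorithm for the whole stream.

### 4.1 Algorithm Description

Fix $m$ and $\epsilon$ satisfying (1), and set
$$h=\max\Big\{1,\Big\lfloor\frac{\epsilon}{18\gamma}\Big\rfloor\Big\},\qquad J=\lceil\log_2(2+\Lambda)\rceil,\qquad b=\lceil86400\,J\rho h\rceil.$$
Since $\epsilon/\gamma=\kappa/\rho\le m/\kappa$ and $\kappa\le m$, we have
$$\kappa h\le m,\qquad (h-1)\gamma\le\frac\epsilon{18},\qquad \frac\epsilon{36}\le h\gamma,\qquad \kappa\le36\rho h.\tag{4}$$

The model changes only at the *checkpoints* $t_k=m+kh$, for $0\le k\le\lfloor m/h\rfloor$. The model computed at $t_k$ is $y_k$, and the time between consecutive checkpoints is a *period*. Let $\Phi_k=\sum_{i\le t_k}f_i$. A *record* is a pair $(k,v)$ in which $v$ estimates $\nabla\Phi_k(y_k)$.

CASCADE has a server and $J+1$ workers. They can be interleaved on one processor, and we count all of their calls.

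**1) The Inner Solver.** The routine $\mathrm{Solve}(t,y,v,T)$ receives a point $y\in\mathcal X$ and an estimate $v$ of $\nabla F_t(y)$. It sets $x_1=y$ and $\tau=32\kappa$. For $j=1,\dots,T$, it draws a fresh uniform index $i_j\le t$ and computes
$$x_{j+1}=\Pi_{\mathcal X}\big(x_j-\eta_j[\nabla f_{i_j}(x_j)-\nabla f_{i_j}(y)+v]\big),\qquad \eta_j=\frac4{\mu(j+\tau)},$$
where $\Pi_{\mathcal X}$ is the Euclidean projection. It returns the average of the points $x_{j+1}$ with weights $\omega_j=j+\tau-1$. An *exact restart* is a call with $v=\nabla F_t(y)$.

**2) The Server.** The server warm-starts each solve from the previous model and takes its gradient estimate from worker 0.

> **Algorithm 1: The Server.**
>
> 1. At time $m$, start from any point of $\mathcal X$ and perform six successive exact restarts with $T=\lceil144m(1+\rho)\rceil$. Call the result $y_0$.
> 2. Post $(0,\nabla\Phi_0(y_0))$ as the current record of every worker. Set $A_0=0$.
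> 3. At each checkpoint $k\ge1$, read the record $(k-1,v)$ of worker 0 and compute
> $$\bar v=\frac1{t_k}\Big(v+\sum_{t_{k-1}<i\le t_k}\nabla f_i(y_{k-1})\Big),\qquad y_k=\mathrm{Solve}(t_k,y_{k-1},\bar v,b),$$
> $$A_k=A_{k-1}+\sum_{t_{k-1}<i\le t_k}\nabla f_i(y_k).$$
> 4. At every time $t$, output the latest model.

**3) The Workers.** Worker $\ell$ produces one record every $2^\ell$ periods. Worker $J$ computes exact gradients, and each other worker brings forward the record of the next slower one. Let $c(i)=\min\{k\ge0:t_k\ge i\}$ be the first checkpoint that includes loss $i$.

> **Algorithm 2: Worker $\ell\in\{0,\dots,J\}$.**
>
> For each $k\ge0$ divisible by $2^\ell$, start the following job once the server has finished checkpoint $k$.
>
> 1. If $\ell=J$, the job is to compute $v'=\nabla\Phi_k(y_k)$.
> 2. If $\ell<J$, read the current record $(j,v)$ of worker $\ell+1$. Draw a fresh list $B$ of $2^\ell b$ independent uniform indices from $\{1,\dots,t_k\}$. With $r(i)=\max\{j,c(i)\}$, the job is to compute
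> $$v'=v+A_k-A_j+\frac{t_k}{|B|}\sum_{i\in B}\big[\nabla f_i(y_k)-\nabla f_i(y_{r(i)})\big].\tag{5}$$
> 3. Spread the calls evenly over the next $2^\ell$ periods. Post $(k,v')$ just before the server begins checkpoint $k+2^\ell$.

The record read in line 2 is stale. Its index is $j=\max\{0,\,2^{\ell+1}(\lfloor k/2^{\ell+1}\rfloor-1)\}$, so
$$0\le k-j<2^{\ell+2}.\tag{6}$$

### 4.2 Per-Arrival Complexity Analysis

**Theorem 1 (Cost per Arrival).** *Under Assumptions 1–3 and condition (1), CASCADE is $\epsilon$-accurate for all $m\le t\le2m$. Its start-up uses $O(m(1+\rho))$ calls, and each period uses $O(h(1+\rho J^2))$ calls. Hence*
$$Q_{\rm win}(m,\epsilon)=O\big(m\,[1+\rho\log^2(2+\Lambda)]\big).$$

**Remark 1.** i) The choice $\epsilon=\gamma$ gives $\mathbb E\|\hat x_t-x_t^*\|^2\le2G^2/(\mu m)^2$, which is the scale of one sample's influence. Here $\rho=\kappa$ and $h=1$. After start-up, *every* arrival costs $O(\kappa\log^2(2+m/\kappa))$ calls, without amortization. ii) A single chain of corrections would collect about $2^J$ sampling errors between exact gradients. CASCADE collects only $J$, each with a variance bound of the same order.

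The proof uses two lemmas, proved in Appendix A. The first is where stability enters.

**Lemma 1 (Drift).** *Let $1\le s<t$.*

*(a) $\mathbb E\,\delta_s(x_t^*)\le2G^2(t-s)/(\mu s^2)$.*

*(b) If $\kappa(t-s)\le t$, then every random $y\in\mathcal X$, possibly dependent on the stream, satisfies*
$$\mathbb E\,\delta_t(y)\le5\,\mathbb E\,\delta_s(y)+\frac{9G^2(t-s)}{\mu s^2}.$$

**Lemma 2 (Inner Solver).** *For fixed losses, $y$ and $v$, the output $y^+$ of $\mathrm{Solve}(t,y,v,T)$ satisfies*
$$\mathbb E\,\delta_t(y^+)\le\frac{144\kappa}T\delta_t(y)+\frac4\mu\|v-\nabla F_t(y)\|^2.$$

**Proof of Theorem 1.** Put $\Gamma=h\gamma$. We show by induction on $k$ that
$$\mathbb E\,\delta_{t_k}(y_k)\le\epsilon/36\le\Gamma.\tag{7}$$

*Step 1) Start-up:* By Lemma 2 and (1), each exact restart multiplies the expected gap by at most
$$\frac{\kappa}{m+m\rho}\le\frac\kappa{m+\kappa^2}\le\frac1{2\sqrt m}.$$
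By (2) and (1), six restarts leave an expected gap of at most $G^2/(128\mu m^3)\le\epsilon/128$. This proves (7) for $k=0$.

*Step 2) The error of one correction:* Assume (7) up to index $k$, and consider a job (5) started at $k$. Condition on the stream and on all coins drawn before $B$. This fixes $v$ and $y_0,\dots,y_k$. Since
$$\sum_{i\le t_k}\nabla f_i(y_{r(i)})=\nabla\Phi_j(y_j)+A_k-A_j,$$
we have
$$v'-\nabla\Phi_k(y_k)=v-\nabla\Phi_j(y_j)+\xi,\tag{8}$$
where $\xi$ has conditional mean zero and
$$\mathbb E\|\xi\|^2\le\frac{t_k}{|B|}\sum_{i\le t_k}\mathbb E\|\nabla f_i(y_k)-\nabla f_i(y_{r(i)})\|^2.\tag{9}$$

Terms with $r(i)=k$ vanish, so we may assume $j<k$. For $j\le r<k$, let $I_r=\{i\le t_k:r(i)=r\}$. This is a deterministic subset of $\{1,\dots,t_r\}$. For $i\in I_r$, split the difference in (9) along the points $y_k,\ x^*_{t_k},\ x^*_{t_r},\ y_r$.

By (3) and (7), the first and last parts satisfy
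$$\sum_{i\le t_k}\mathbb E\|\nabla f_i(y_k)-\nabla f_i(x^*_{t_k})\|^2\le2Lt_k\Gamma,$$
$$\sum_{r=j}^{k-1}\sum_{i\in I_r}\mathbb E\|\nabla f_i(x^*_{t_r})-\nabla f_i(y_r)\|^2\le2Lt_k(k-j)\Gamma.$$

For the middle part, note that both minimizers are unchanged by permutations of the first $t_r$ losses. By Assumption 3, the expectation below is therefore the same for all $i\le t_r$. Averaging over these $i$ and applying (3) and Lemma 1(a) gives
$$\mathbb E\|\nabla f_i(x^*_{t_k})-\nabla f_i(x^*_{t_r})\|^2\le2L\,\mathbb E\,\delta_{t_r}(x^*_{t_k})\le4L(k-j)\Gamma.$$

The sum in (9) is thus at most $3(2+2+4)Lt_k(k-j)\Gamma$. With (6) and $|B|=2^\ell b$, we obtain
$$\mathbb E\|\xi\|^2\le\frac{24Lt_k^2(k-j)\Gamma}{2^\ell b}\le\frac{96Lt_k^2\Gamma}b.\tag{10}$$
This bound does not depend on the level $\ell$.

*Step 3) Closing the induction:* The cross term in the square of (8) has mean zero. The initial records and the records of worker $J$ are exact. Downward induction on $\ell$ now shows that, if (7) holds up to $k$, a record $(k,v')$ of worker $\ell$ satisfies
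$$\mathbb E\|v'-\nabla\Phi_k(y_k)\|^2\le96(J-\ell)Lt_k^2\Gamma/b.$$

Now assume (7) up to $k-1$. The server adds the new gradients exactly, so at checkpoint $k$,
$$\mathbb E\|\bar v-\nabla F_{t_k}(y_{k-1})\|^2\le96JL\Gamma/b.$$
Lemma 1(b) applies by (4) and gives $\mathbb E\,\delta_{t_k}(y_{k-1})\le14\Gamma$. Lemma 2 then yields
$$\mathbb E\,\delta_{t_k}(y_k)\le\frac{(2016+384J)\kappa\Gamma}b\le\frac{2400J\rho h\,\epsilon}b\le\frac\epsilon{36}.$$
This proves (7).

*Step 4) Intermediate times and cost:* For $t_k<t<t_k+h$, Lemma 1(b) and (4) give
$$\mathbb E\,\delta_t(y_k)\le5\epsilon/36+9(h-1)\gamma\le\epsilon.$$

In each period, the server makes $2h+2b$ calls and workers $0,\dots,J-1$ make $2Jb$ calls in total. Worker $J$ makes at most
$$\lceil2m/2^J\rceil\le2(\rho+\kappa)+1\le74\rho h+1$$
calls. By (4), $\rho h\ge1/36$, so $b=O(J\rho h)$. A period therefore costs $O(h(1+\rho J^2))$, and there are at most $m/h$ periods. The start-up cost is immediate from Algorithm 1. ∎

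### 4.3 Whole-Stream Complexity Analysis

Define the critical sample size
$$m_*=\Big(\frac{LG^2}{\mu^2\epsilon}\Big)^{1/3}.$$
A window starting at $m$ has $\rho=m_*^3/m^2$.

**Theorem 2 (Cost of the Whole Stream).** *If (1) holds with $n$ in place of $m$, then $Q_{\rm all}(n,\epsilon)=O(n+m_*^2)$.*

**Remark 2.** For fixed $L,\mu,G$, a constant number of calls per sample suffices down to $\epsilon\asymp n^{-3/2}$. The logarithm of Theorem 1 disappears because the term $m_*^2$ is dominated by sample sizes near $m_*$, where only a constant number of levels is used.

**Proof.** The hypothesis gives $m_*\le n$ and $m_*^3\ge\kappa^2n\ge\kappa^2m_*$. Hence $m_*\ge\kappa$.

*Step 1) Times $t<m_*$:* For $t\ge2$, the function $F_t-F_{t-1}=(f_t-F_{t-1})/t$ is $(2G/t)$-Lipschitz on $\mathcal X$. By Young's inequality and (2),
$$\delta_t(y)\le\delta_{t-1}(y)+\frac{2G}t\|y-x_t^*\|\le\delta_{t-1}(y)+\frac{4G^2}{\mu t^2}+\frac12\delta_t(y).$$
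Also $G^2/(\mu t^2)=\epsilon m_*^3/(\kappa t^2)\ge\epsilon$. If $\hat x_{t-1}$ is $\epsilon$-accurate, it follows that
$$\mathbb E\,\delta_t(\hat x_{t-1})\le10\,\epsilon\,m_*^3/(\kappa t^2).$$
By (2), the same bound holds at $t=1$ for any starting point.

Perform $4+\lceil2\log_2(m_*/t)\rceil$ exact restarts with $T=\lceil288m_*\rceil$. Each contracts the expected gap by a factor $\kappa/(2m_*)\le1/2$. Together they contract it by a factor of at most $\kappa t^2/(16m_*^3)$, so $\hat x_t$ is $\epsilon$-accurate. Each restart costs $O(m_*)$, and $\sum_{t<m_*}\ln(m_*/t)\le m_*$. This phase therefore costs $O(m_*^2)$.

*Step 2) Times $t\ge m_*$:* Run CASCADE on the windows starting at $m_j=2^j\lceil m_*\rceil\le n$, and stop at time $n$. Stopping early is harmless, since the analysis at time $t$ involves only $f_1,\dots,f_t$. Each window satisfies (1). By Theorem 1, window $j$ costs
$$O\Big(m_j+\frac{m_*^3}{m_j}\log^2\Big(2+\frac{m_j^3}{m_*^3}\Big)\Big)=O\big(m_j+m_*^2\,2^{-j}(j+1)^2\big).$$
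These costs sum to $O(n+m_*^2)$. ∎

## 5 Matching Lower Bounds for I.I.D. Streams

Section 5.1 constructs a stream whose minimizers encode a hidden matrix applied to a random walk. Section 5.2 bounds the number of calls needed to recover these vectors, and Section 5.3 treats the whole stream.

### 5.1 Instance Description

The rescaling $f(x)\mapsto(G^2/\mu)f(\mu x/G)$ lets us assume $\mu=G=1$. Then $L=\kappa$ and $m^2\epsilon=\kappa/\rho$. Assume $2\le\kappa\le m$.

Let $\mathcal X$ be the ball of radius $1/2$ about the origin in $\mathbb R^p\times\mathbb R^q$, and write $x=(u,w)$. Let $H$ be the Huber function
$$H(z)=\begin{cases}\frac12\|z\|^2,&\|z\|\le\kappa^{-1/2},\\ \kappa^{-1/2}\|z\|-\frac1{2\kappa},&\text{otherwise.}\end{cases}$$
It is convex and $1$-smooth, and $\|\nabla H\|\le\kappa^{-1/2}$. Given unit vectors $g_i\in\mathbb R^p$ and matrices $Z_0,\dots,Z_{2m}\in\mathbb R^{q\times p}$, define
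$$M_i=Z_0+\sqrt\kappa\,Z_i,\qquad f_i(u,w)=\frac12\|x\|^2-\frac14\langle g_i,u\rangle+\frac18H(u-M_i^\top w).$$
The gradient is
$$\nabla f_i(x)=x-\tfrac14(g_i,0)+\tfrac18(z,-M_iz),\qquad z=\nabla H(u-M_i^\top w).\tag{11}$$

Suppose all the matrices $Z_i$ have norm at most $1.05$. Since $\kappa\ge2$, we then have $1+\|M_i\|^2\le4\kappa$. Hence $f_i$ is $1$-strongly convex with smoothness at most $1+\kappa/2\le\kappa$, and its gradient on $\mathcal X$ has norm at most $\frac12+\frac14+\frac14=1$. So Assumptions 1 and 2 hold.

We use two distributions.

**1) The Admissible Experiment.** The $g_i$ are independent uniform standard basis vectors. Independently, each $Z_i$ has i.i.d. $N(0,1/q)$ entries and is conditioned on $\|Z_i\|\le1.05$. Given $Z_0$, this is an i.i.d. stream satisfying Assumptions 1–3.

**2) The Gaussian Experiment.** The $g_i$ are conditioned to be distinct, hence orthonormal, and the matrices are not conditioned.

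Below, $m,\kappa,\epsilon$ and the budget $Q$ are fixed. We write $o(1)$ for quantities that vanish as $q\to\infty$ and then $p\to\infty$, uniformly over algorithms with budget $Q$.

For fixed $p$, the law of large numbers gives $Z_i^\top Z_j\to\mathbf 1_{\{i=j\}}I_p$ in probability as $q\to\infty$. A collision among the $g_i$ has probability at most $2m^2/p$. The two experiments are therefore at total variation distance $o(1)$. On inadmissible inputs, we force the algorithm to respect its budget and to output points of $\mathcal X$.

### 5.2 Per-Arrival Lower Bound

**Theorem 3 (Optimality of the Cost per Arrival).** *There is a universal constant $C_0$ such that, if $\kappa\ge2$, $m\ge C_0\kappa$ and $\epsilon\le G^2/(Lm)$, then*
$$Q_{\rm win}(m,\epsilon)=\Omega\big(m\,[1+\min\{\rho,m\}\log^2(2+\Lambda)]\big).$$
*This holds even if accuracy is required only on i.i.d. streams and all $2m$ losses may be queried from the start.*

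**Remark 3.** i) In the range (1), this matches Theorem 1. Access to future losses therefore saves at most a constant factor. ii) For smaller $\epsilon$, the theorem shows that $\Omega(m)$ calls per arrival are necessary.

The next lemma, proved in Appendix B, says that a budget of $Q$ products must be divided among orthogonal directions, even when the queries are adaptive.

**Lemma 3 (Dividing the Query Budget).** *Let $Z_0,\dots,Z_{2m}\in\mathbb R^{q\times p}$ have independent $N(0,1/q)$ entries, and let $M_i=Z_0+\sqrt\lambda Z_i$ with $\lambda>0$. Let $U$ be a random seed independent of these matrices, and let $a_1,a_2,\dots\in\mathbb R^p$ be orthonormal vectors determined by $U$. Suppose a procedure knows $U$ and adaptively observes at most $Q<q$ products $M_iz$ and at most $Q$ products $M_i^\top w$. Then there are numbers $N_k\ge0$ with $\sum_kN_k\le Q$ such that any outputs $\hat\theta_k$ of the procedure satisfy*
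$$\mathbb E\|\hat\theta_k-Z_0a_k\|^2\ge\Big(1-\frac Qq\Big)\frac\lambda{\lambda+N_k}.$$

**Proof of Theorem 3.** Suppose a budget $Q$ suffices in every dimension. Unless stated otherwise, expectations refer to the Gaussian experiment.

*Step 1) Locating the minimizers:* For $m\le t\le2m$, put
$$S_t=\sum_{i\le t}g_i,\qquad \bar M_t=\frac1t\sum_{i\le t}M_i,\qquad \nu_t=1+\frac\kappa t\in[1,2],\qquad \alpha_t=\frac1{4(9+\nu_t)},$$
$$\tilde x_t=(\tilde u_t,\tilde w_t)=\frac{\alpha_t}t\big((8+\nu_t)S_t,\ \bar M_tS_t\big).$$
For $i\le t$, we have $M_i^\top\bar M_t\to\nu_tI_p$ in probability. Consequently,
$$\tilde u_t-M_i^\top\tilde w_t-8\alpha_tS_t/t\to0.$$
Since $\|S_t\|=\sqrt t$, the vector $8\alpha_tS_t/t$ has norm at most $1/(5\sqrt t)<\kappa^{-1/2}$, so it lies where $H$ is quadratic. Substituting into (11) and using $\alpha_t(9+\nu_t)=1/4$ shows that $\|\nabla F_t(\tilde x_t)\|\to0$ in probability.

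Moreover, $\|\tilde x_t\|^2\to\alpha_t^2((8+\nu_t)^2+\nu_t)/t\le1/16$. Thus $\tilde x_t\in\mathcal X$ with probability tending to one. On that event, strong convexity gives $\|\tilde x_t-x_t^*\|\le\|\nabla F_t(\tilde x_t)\|$. Finally, $\|\bar M_tS_t\|^2$ is distributed as $\nu_tt\chi^2_q/q$, so $\|\tilde x_t\|$ has a fourth moment bounded uniformly in $p$ and $q$. We conclude that
$$\mathbb E\|\tilde x_t-x_t^*\|^2=o(1).$$

In the admissible experiment, accuracy and (2) give $\mathbb E\|\hat x_t-x_t^*\|^2\le2\epsilon$. This squared distance never exceeds $1$, so the bound transfers to the Gaussian experiment up to $o(1)$. Write $\hat x_t=(\hat u_t,\hat w_t)$ and define
$$Y_t=t\hat w_t/\alpha_t,\qquad e_t=Y_t-\bar M_tS_t.$$
Since $t/\alpha_t\le88m$,
$$\mathbb E\|e_t\|^2\le2\cdot88^2\,\kappa/\rho+o(1).\tag{12}$$

*Step 2) Separating the time scales:* For $1\le k<m$, let
$$\phi_k(t)=\sqrt{2/m}\,\sin\frac{\pi k(t-m)}m\qquad(m\le t\le2m),$$
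and let $\phi_k(t)=0$ for other $t$. Put $\psi_k(t)=\phi_k(t)-\phi_k(t+1)$, which is supported on $m\le t<2m$.

The $\phi_k$ are the orthonormal eigenvectors of the second-difference matrix with zero boundary values. Hence the $\psi_k$ are orthogonal, and
$$\|\psi_k\|^2=4\sin^2\frac{\pi k}{2m}\le\frac{\pi^2k^2}{m^2}.$$
Let $E_k=\sum_t\psi_k(t)e_t$. Bessel's inequality and (12) give
$$\sum_{k<m}\frac{\mathbb E\|E_k\|^2}{k^2}\le\frac{\pi^2}{m^2}\sum_{t=m}^{2m-1}\mathbb E\|e_t\|^2\le\frac{2\cdot88^2\pi^2\kappa}{m\rho}+o(1).\tag{13}$$

Define
$$a_k=\sum_t\psi_k(t)S_t=\sum_j\phi_k(j)g_j,\qquad \hat\theta_k=\sum_t\psi_k(t)Y_t.$$
The $a_k$ are orthonormal. Expanding $\bar M_t$ gives
$$\hat\theta_k-Z_0a_k=E_k+\sqrt\kappa\sum_{i=1}^{2m}Z_ic_{k,i},\tag{14}$$
where
$$c_{k,i}=\sum_{j=1}^{2m}\beta_k(\max\{i,j\})\,g_j,\qquad \beta_k(r)=\sum_{t\ge r}\frac{\psi_k(t)}t.$$
For $r\ge m$, summation by parts yields
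$$|\beta_k(r)|=\Big|\frac{\phi_k(r)}r-\sum_{t>r}\phi_k(t)\Big(\frac1{t-1}-\frac1t\Big)\Big|\le\frac2m\sqrt{\frac2m}.$$
For $r<m$, we have $\beta_k(r)=\beta_k(m)$. Thus $\sum_i\|c_{k,i}\|^2\le4m^2\cdot8/m^3=32/m$. The vectors $c_{k,i}$ are independent of the matrices, so (14) implies
$$\mathbb E\|\hat\theta_k-Z_0a_k\|^2\le2\,\mathbb E\|E_k\|^2+64\kappa/m.\tag{15}$$

*Step 3) Summing over the scales:* Let $U$ consist of the $g_i$ and the algorithm's coins. By (11), an oracle call can be simulated with one product $M_i^\top w$ followed by one product $M_iz$. Lemma 3 with $\lambda=\kappa$ and (15) give
$$\Big(1-\frac Qq\Big)\frac1{\kappa+N_k}\le\frac2\kappa\,\mathbb E\|E_k\|^2+\frac{64}m.$$

Let $k_0=\lceil\rho\rceil$, and let $k_1$ be any integer with $k_0<k_1<m$. Multiply by $k^{-2}$ and sum over $k_0<k\le k_1$. Using (13) and $\sum_{k>k_0}k^{-2}\le1/\rho$, we get
$$\Big(1-\frac Qq\Big)\sum_{k_0<k\le k_1}\frac1{k^2(\kappa+N_k)}\le\frac{C_1}{m\rho}+o(1),\qquad C_1=4\cdot10^5.$$
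By Cauchy–Schwarz, the sum is at least $(\sum_{k_0<k\le k_1}1/k)^2/(\kappa k_1+Q)$. Passing to the limit in the dimensions gives
$$Q\ge\frac{m\rho}{C_1}\ln^2\frac{k_1+1}{k_0+1}-\kappa k_1.\tag{16}$$

*Step 4) The linear term:* Here we use a simpler instance. Take $p=1$, $M_i=Z_0+Z_i\in\mathbb R^q$, and
$$f_i(w)=\tfrac12\|w\|^2-\tfrac15\langle M_i,w\rangle$$
on the ball of radius $1/2$. These losses are admissible when all $\|Z_i\|\le1.05$, and then $x_m^*=\bar M_m/5$. The transfer argument of Step 1, now with only $q\to\infty$, gives
$$\mathbb E\|5\hat x_m-Z_0\|^2\le100\epsilon+2/m+o(1)\le52/m+o(1),$$
because $\epsilon\le1/(\kappa m)\le1/(2m)$. Each call is simulated by one product $M_i\cdot1$. Lemma 3 with $\lambda=1$ yields $1/(1+Q)\le52/m$. Hence $Q=\Omega(m)$.

*Step 5) Choosing the frequencies:* Put $\Lambda_0=(6C_1)^4$ and $C_0=2\Lambda_0$. There are three cases.

First, suppose $\Lambda\ge\Lambda_0$ and $\rho\ge\Lambda^{-1/2}$. Choose $k_1=\lfloor\rho\Lambda/(2C_1)\rfloor<m$. Then $\kappa k_1\le m\rho/(2C_1)$, and
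$$\frac{k_1+1}{k_0+1}\ge\frac\Lambda{2C_1}\cdot\frac\rho{\rho+2}\ge\frac{\sqrt\Lambda}{6C_1}\ge\Lambda^{1/4}\ge e.$$
In particular $k_1>k_0$, and (16) gives $Q\ge m\rho\ln^2\Lambda/(32C_1)$. Together with Step 4, this proves the claim.

Second, suppose $\Lambda\ge\Lambda_0$ and $\rho<\Lambda^{-1/2}$. Then $\rho\log^2(2+\Lambda)=O(1)$, and Step 4 suffices.

Third, suppose $\Lambda<\Lambda_0$. Since $\kappa\le m/C_0$, we have $\rho>m/C_0$. Increase $\epsilon$ until $\rho=m/C_0$, which only makes the task easier. The first case now applies and gives $Q=\Omega(m^2)$. This is the required bound, because the original $\Lambda$ is bounded by a constant. ∎

### 5.3 Whole-Stream Lower Bound

**Theorem 4 (Complexity of the Whole Stream).** *Let $\kappa\ge2$, $n\ge3C_0\kappa$ and $LG^2/(\mu^2n^3)\le\epsilon\le G^2/(Ln)$. Then*
$$Q_{\rm all}(n,\epsilon)=\Theta\Big(n+\Big(\frac{LG^2}{\mu^2\epsilon}\Big)^{2/3}\Big),$$
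*and the lower bound holds on i.i.d. streams.*

**Remark 4.** Fix $L,\mu,G$ with $\kappa\ge2$. i) At $\epsilon=G^2/(Ln)$, the complexity is $\Theta(n)$. ii) At $\epsilon=LG^2/(\mu^2n^3)$, it is $\Theta(n^2)$. Hence no randomized algorithm has cost $O(n/\epsilon^\alpha)$ for all $n$ and $\epsilon$ with $\alpha<1/3$, even on i.i.d. data.

**Proof.** The upper bound is Theorem 2. An algorithm that is accurate on all prefixes of i.i.d. streams also solves every window with $2m\le n$ on such streams. Theorem 3 with $m=\lfloor n/2\rfloor$ gives $\Omega(n)$.

Next take $m=\min\{\lfloor n/2\rfloor,\lceil C_0m_*\rceil\}$. Since $\kappa\le m_*\le n$, we have $m\ge C_0\kappa$ and $m_*/3\le m\le2C_0m_*$. Theorem 3 gives
$$\Omega(m\min\{\rho,m\})=\Omega(\min\{m_*^3/m,\ m^2\})=\Omega(m_*^2).\qquad∎$$

## 6 Conclusion

We determined the dimension-free oracle complexity of continual finite-sum minimization on random streams, both per arrival and in total, throughout the accuracy range (1). Stability makes the squared drift of the minimizer linear in elapsed time, which lets CASCADE give every time scale the same workload. The lower bound shows that every algorithm must divide its calls among these scales, and this forces the squared logarithm.

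Our tight bounds assume that the sample size exceeds a constant multiple of the condition number, and the hard instances are high-dimensional. We have not optimized the constants. The ill-conditioned regime and the complexity in fixed dimension remain open for random streams.

## Appendix A: Auxiliary Results for the Upper Bounds

### A.1 Proof of Lemma 1

Subtract from each loss its value at a fixed point of $\mathcal X$. This changes no gap and makes all function values bounded.

*Part (a).* Let $F'$ be $F_s$ with $f_s$ replaced by $f_{s+1}$, and let $x'$ be its minimizer over $\mathcal X$. Strong convexity gives
$$\mu\|x'-x_s^*\|^2\le(F_s-F')(x')-(F_s-F')(x_s^*)\le\frac{2G}s\|x'-x_s^*\|.$$
Exchanging $f_s$ and $f_{s+1}$ therefore shows that
$$\mathbb Ef_{s+1}(x_s^*)=\mathbb Ef_s(x')\le\mathbb Ef_s(x_s^*)+\frac{2G^2}{\mu s}.$$
The point $x_t^*$ is symmetric in $f_1,\dots,f_t$, so $\mathbb EF_s(x_t^*)=\mathbb EF_t(x_t^*)\le\mathbb EF_t(x_s^*)$. Using exchangeability once more,
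$$\mathbb E\,\delta_s(x_t^*)\le\mathbb E[F_t(x_s^*)-F_s(x_s^*)]=\frac{t-s}t\,\mathbb E[f_{s+1}(x_s^*)-f_s(x_s^*)]\le\frac{2G^2(t-s)}{\mu s^2}.$$

*Part (b).* Put $\zeta=\nabla F_t(x_t^*)-\nabla F_s(x_t^*)$. Expanding both objectives at $x_t^*$ gives
$$\delta_t(y)=F_s(y)-F_s(x_t^*)+\langle\zeta,y-x_t^*\rangle+D_{F_t}(y,x_t^*)-D_{F_s}(y,x_t^*).$$
The first difference is at most $\delta_s(y)$. By convexity, smoothness and $\kappa(t-s)\le t$, the last difference is at most
$$\frac{(t-s)L}{2t}\|y-x_t^*\|^2\le\frac\mu2\|y-x_t^*\|^2.$$
Young's inequality, followed by (2) for $F_s$, yields the pathwise bound
$$\delta_t(y)\le\delta_s(y)+\frac{\|\zeta\|^2}{2\mu}+\mu\|y-x_t^*\|^2\le5\delta_s(y)+4\delta_s(x_t^*)+\frac{\|\zeta\|^2}{2\mu}.$$

To bound $\mathbb E\|\zeta\|^2$, apply an independent uniform permutation to the first $t$ losses. This preserves their law and leaves $x_t^*$ unchanged. Given the original losses, $\nabla F_s(x_t^*)$ is now the mean of $s$ draws without replacement from $t$ vectors of norm at most $G$, whose mean is $\nabla F_t(x_t^*)$. Hence
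$$\mathbb E\|\zeta\|^2\le\frac{t-s}{s(t-1)}G^2\le\frac{t-s}{s^2}G^2.$$
Combining this with part (a) gives the constant $8+\frac12\le9$. ∎

### A.2 Proof of Lemma 2

Write $F=F_t$, $x^*=x_t^*$, $\delta=\delta_t$ and $e=v-\nabla F(y)$. Let $\nabla F(x_j)+r_j$ be the direction used at step $j$. Given $x_j$, the vector $r_j$ has mean $e$, and (3) gives
$$\mathbb E[\|r_j\|^2\mid x_j]\le\|e\|^2+4L(\delta(x_j)+\delta(y)).$$
Smoothness, strong convexity and the optimality condition of the projection give
$$\delta(x_{j+1})\le\Big(\frac1{2\eta_j}-\frac\mu2\Big)\|x_j-x^*\|^2-\frac{\|x_{j+1}-x^*\|^2}{2\eta_j}-\Big(\frac1{2\eta_j}-\frac L2\Big)\|x_{j+1}-x_j\|^2-\langle r_j,x_{j+1}-x^*\rangle.$$
Split the last term at $x_j$ and use
$$-\langle r_j,x_{j+1}-x_j\rangle\le\eta_j\|r_j\|^2+\frac{\|x_{j+1}-x_j\|^2}{4\eta_j},\qquad -\langle e,x_j-x^*\rangle\le\frac{\|e\|^2}\mu+\frac\mu4\|x_j-x^*\|^2.$$
Since $\eta_j\le1/(8L)$, the total coefficient of $\|x_{j+1}-x_j\|^2$ is nonpositive, and $\eta_j\le1/\mu$.

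Put $\Delta_j=\mathbb E\,\delta(x_j)$ and $d_j=\mathbb E\|x_j-x^*\|^2$. Taking expectations and multiplying by $\omega_j=j+\tau-1$ gives
$$\omega_j\Delta_{j+1}\le\frac\mu8\big[\omega_j(\omega_j-1)d_j-(\omega_j+1)\omega_jd_{j+1}\big]+\frac\tau2(\Delta_j+\Delta_1)+\frac{2\omega_j}\mu\|e\|^2.$$
Sum over $j\le T$, and let $W=\sum_j\omega_j$. The bracket telescopes. Since $\mu d_1\le2\Delta_1$ and $\omega_j\ge\tau$, we obtain
$$\frac12\sum_{j\le T}\omega_j\Delta_{j+1}\le\Big(\frac{\tau^2}4+\tau T\Big)\Delta_1+\frac{2W}\mu\|e\|^2.$$
Finally, $W\ge\max\{\tau T,T^2/2\}$. By convexity,
$$\mathbb E\,\delta(y^+)\le\frac{9\tau}{2T}\Delta_1+\frac4\mu\|e\|^2=\frac{144\kappa}T\delta(y)+\frac4\mu\|e\|^2.\qquad∎$$

## Appendix B: Proof of Lemma 3

View $Z=(Z_0,\dots,Z_{2m})$ as one isotropic Gaussian vector. Each observed product is a list of linear functionals of $Z$. Let $\mathcal N$ be the common kernel of all functionals observed in a run.

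Given $U$ and the transcript, the component of $Z$ in $\mathcal N^\perp$ is known, and the component in $\mathcal N$ is a centered isotropic Gaussian with variance $1/q$. This follows by induction on scalar observations. Given the past, the next functional is fixed, and it reveals at most one coordinate of the remaining Gaussian component, independently of the other coordinates. Consequently, for any linear functional $\varphi$ and any nonzero $\Delta\in\mathcal N$,
$$\operatorname{Var}(\varphi(Z)\mid U,\text{transcript})\ge\frac{\varphi(\Delta)^2}{q\sum_i\|\Delta_i\|_F^2}.\tag{17}$$

Let $P_i$ be the orthogonal projection onto the span of the vectors $z$ for which $M_iz$ was observed. Let $y\in\mathbb R^q$ be a unit vector orthogonal to every $w$ used in a product $M_i^\top w$. Define
$$\Delta_0=ya_k^\top,\qquad \Delta_i=-\lambda^{-1/2}\,y(P_ia_k)^\top\quad(i\ge1).$$
Adding $\Delta$ to $Z$ changes $M_i$ by $y((I-P_i)a_k)^\top$. This changes no observed product, so $\Delta\in\mathcal N$. For $\varphi(Z)=y^\top Z_0a_k$, we have $\varphi(\Delta)=1$, and (17) gives a conditional variance of at least
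$$\frac1q\cdot\frac\lambda{\lambda+\sum_i\|P_ia_k\|^2}.$$

There are at least $q-Q$ orthonormal choices of $y$, and $\hat\theta_k$ is fixed under the conditioning. Summing over these choices and taking expectations gives
$$\mathbb E\|\hat\theta_k-Z_0a_k\|^2\ge\Big(1-\frac Qq\Big)\,\mathbb E\,\frac\lambda{\lambda+\sum_i\|P_ia_k\|^2}.$$
Set $N_k=\mathbb E\sum_i\|P_ia_k\|^2$. Jensen's inequality gives the stated bound. Since the $a_k$ are orthonormal,
$$\sum_kN_k\le\mathbb E\sum_i\operatorname{rank}P_i\le Q.\qquad∎$$
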